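\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{protocol}{Protocol}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{Online Banach--Mazur distance in Banach lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Banach--Mazur distance to Euclidean space for a subspace that is disclosed one vector at a time. Each of $n$ signals must receive its image in a Hilbert space on arrival, and the images must define a linear map of small distortion on the whole span. In $L_p$ the best distortion has order $\sqrt{\min\{n,p^*\}}\,n^{|1/2-1/p|}$, where $p^*=\max\{p,p/(p-1)\}$. Thus the exponent in Lewis's theorem survives for $1<p<\infty$. For $p$-convex and $q$-concave lattices the sharp order is $n^{1/p-1/q}$: the maximum in Pisier's exponent turns into a sum. John's bound $\sqrt n$ turns into $n$, and the distortion is $o(n)$ exactly in superreflexive spaces. As a consequence, the reduction of regression in $L_p$ to Euclidean regression does not need the signals in advance.
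\end{abstract}

\section{Introduction}
A learner who receives signals from a Banach space $B$ may wish to use an algorithm designed for Euclidean inputs. \citet{ZCK} do this for the Aggregating Algorithm. They map the span of the signals $x_1,\dots,x_n$ into a Hilbert space by a linear operator $U$ such that
\begin{equation}\label{eq:dist}
s\|x\|\le\|Ux\|_2\le sD\|x\|\qquad\text{for all }x\in\operatorname{span}\{x_1,\dots,x_n\},
\end{equation}
where $s>0$. The distortion $D$ then multiplies the regret term. The operator comes from a theorem of \citet{Lewis} for $L_p$ and from a theorem of \citet{Pisier79} for general lattices. It depends on the entire span, and for this reason their protocol is semi-online: all the signals are shown before the first prediction.

We ask whether these theorems themselves hold online. How small can $D$ be if the image $Ux_t$ has to be fixed for good before $x_{t+1}$ is seen?

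Even a polynomial bound is not evident. A Euclidean structure that is excellent on the present span may have no good extension to the next one, and losing a constant factor at each step gives an exponential distortion. In the main classical cases we determine the order of the best distortion. The table compares the results with their offline counterparts. In it $1<p\le2\le q<\infty$ for lattices, and factors independent of $n$ are omitted.

\begin{center}
\begin{tabular}{lll}
\hline
Signals from & Offline & Online\\
\hline
an arbitrary space & $n^{1/2}$ & $n$\\
$L_1$ or $L_\infty$ & $n^{1/2}$ & $n$\\
$L_p$, $1<p<\infty$ & $n^{|1/2-1/p|}$ & $n^{|1/2-1/p|}$\\
a $p$-convex $q$-concave lattice & $n^{\max\{1/p-1/2,\,1/2-1/q\}}$ & $n^{1/p-1/q}$\\
\hline
\end{tabular}
\end{center}

Every online entry is sharp for its class of spaces. We also prove a dichotomy: the online distortion grows linearly in each non-superreflexive space, and is $O(n^{1-\delta})$ for some $\delta>0$ in each superreflexive one.

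There are two main tools. The first reduces the game to a norm estimate for operators built from two systems of functions supported on a tree. The second is a weighted inequality for such operators which holds for all weights.

Section~\ref{sec:general} defines the game and gives an explicit algorithm for arbitrary norms. Section~\ref{sec:lattices} states the main bounds, and Section~\ref{sec:appl} applies them. Section~\ref{sec:disc} describes related work and open problems. The longer proofs are collected in the Appendix.

\section{Embedding arbitrary norms}\label{sec:general}
All Banach spaces are real. We write $p'$ for the exponent conjugate to $p$ and put $p^*=\max\{p,p'\}$. Both players of the following game know the space $B$ and the number $n$.

\begin{protocol}[Online Euclidean embedding]\label{prot}
For $t=1,\dots,n$:
\begin{quote}
Reality announces a signal $x_t\in B$.\\
Learner announces its image $r_t\in\ell_2$.
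\end{quote}
\end{protocol}

\begin{definition}
A play has \emph{distortion at most $D$} if $Ux_t=r_t$ defines a linear map satisfying~\eqref{eq:dist} for some $s>0$. The \emph{online distance} $D_n(B)$ is the infimum of the distortions that Learner can guarantee by a deterministic strategy.
\end{definition}

The scale $s$ may depend on the whole play, and our lower bounds allow this. A signal that is a linear combination of earlier ones must be answered by the same combination of their images. Such steps can be ignored, so $n$ may also be read as a bound on the dimension of the span.

Let $d_n(B)$ be the corresponding quantity when the signals are shown in advance. It is the supremum of the Banach--Mazur distances to Euclidean space over the subspaces of $B$ of dimension at most $n$.

\begin{theorem*}[\citealp{John,MW}]
Always $d_n(B)\le\sqrt n$. Moreover, $d_n(B)=o(\sqrt n)$ if and only if $B$ does not contain the spaces $\ell_1^k$ uniformly.
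\end{theorem*}

We begin with an online substitute for John's ellipsoid. Assume that the signals are linearly independent, and use them as a basis to identify $E_t=\operatorname{span}\{x_1,\dots,x_t\}$ with $\R^t$. Consider the compact convex sets of positive semidefinite matrices
\begin{align*}
\mathcal A_t&=\{A\ge0: f^\top Af\le\|f\|^2\text{ for all }f\in E_t^*\},\\
\mathcal C_t&=\{C\ge0: x^\top Cx\le\|x\|^2\text{ for all }x\in E_t\}.
\end{align*}
For a positive definite $t\times t$ matrix $Q$ put
\[
\Psi_t(Q)=\max_{A\in\mathcal A_t}\tr(AQ)+\max_{C\in\mathcal C_t}\tr(CQ^{-1}).
\]
If $Q$ is the Gram matrix of the images, the two terms are the squared $2$-summing norms of $U$ and $(U^{-1})^*$. The function $\Psi_t$ is convex. Its sublevel sets are compact, because $\mathcal A_t$ and $\mathcal C_t$ contain positive multiples of the identity.

\begin{algo}\label{alg}
On receiving $x_t$:

\textbf{Step 1.} Find $Q_t$ minimizing $\Psi_t$ among the positive definite matrices whose upper left block is $Q_{t-1}$.

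\textbf{Step 2.} Announce $r_t$ such that $r_1,\dots,r_t$ have Gram matrix $Q_t$.
\end{algo}

The algorithm needs neither $n$ nor the norm outside the current span.

\begin{theorem}\label{thm:john}
For every Banach space $B$ and every $t$, Algorithm~\ref{alg} has distortion at most $t$ after $t$ steps. In particular, $D_n(B)\le n$.
\end{theorem}

\begin{proof}
We show that $\Psi_t(Q_t)\le\Psi_{t-1}(Q_{t-1})+2$, where $\Psi_0=0$. The expression $\tr(AQ)+\tr(CQ^{-1})$ is convex in $Q$ and linear in $(A,C)$, and the pair ranges over a compact convex set. By the minimax theorem, we may choose the extension $Q$ of $Q_{t-1}$ after seeing $A$ and $C$.

If $A_{tt}>0$, let $a$ be the last column of $A$ divided by $\sqrt{A_{tt}}$, and put $A_0=A-aa^\top$. If $A_{tt}=0$, put $a=x_t/\|x_t\|$ and $A_0=A$. In both cases $\|a\|\le1$, $a\notin E_{t-1}$, and $0\le A_0\le A\le A_0+aa^\top$. The last row and column of $A_0$ vanish, and by the Hahn--Banach theorem its remaining block lies in $\mathcal A_{t-1}$. The upper left block $C_0$ of $C$ lies in $\mathcal C_{t-1}$.

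Let $Q$ be the extension in which $a$ is a unit vector orthogonal to $E_{t-1}$. Then $Q^{-1}=(Q_{t-1}^{-1}\oplus0)+aa^\top$, and so
\begin{align*}
\tr(AQ)+\tr(CQ^{-1})&\le\tr(A_0Q)+1+\tr(C_0Q_{t-1}^{-1})+a^\top Ca\\
&\le\Psi_{t-1}(Q_{t-1})+2.
\end{align*}
Hence the two terms $\psi_1,\psi_2$ of $\Psi_t(Q_t)$ have sum at most $2t$. Testing them on matrices of rank one gives $x^\top Q_tx\le\psi_1\|x\|^2$ and $f^\top Q_t^{-1}f\le\psi_2\|f\|^2$. By duality the latter means $\|x\|^2\le\psi_2\,x^\top Q_tx$. The distortion is therefore at most $\sqrt{\psi_1\psi_2}\le t$.
\end{proof}

\section{Theoretical bounds for embedding Banach lattices}\label{sec:lattices}
We use the terminology of \citet{LT}.

\begin{definition}
The \emph{$p$-convexity constant} $M^{(p)}(B)$ and the \emph{$q$-concavity constant} $M_{(q)}(B)$ of a Banach lattice $B$ are the least numbers such that, for all finite families in $B$,
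\begin{align*}
\Big\|\Big(\sum|x_i|^p\Big)^{1/p}\Big\|&\le M^{(p)}(B)\Big(\sum\|x_i\|^p\Big)^{1/p},\\
\Big(\sum\|x_i\|^q\Big)^{1/q}&\le M_{(q)}(B)\Big\|\Big(\sum|x_i|^q\Big)^{1/q}\Big\|.
\end{align*}
The lattice is \emph{$p$-convex}, or \emph{$q$-concave}, if the respective constant is finite.
\end{definition}

\begin{theorem*}[\citealp{Pisier79}; \citealp{Lewis} for $L_p$]
If $1<p\le2\le q<\infty$ and $B$ is a $p$-convex and $q$-concave Banach lattice, then
\[
d_n(B)\le M^{(p)}(B)M_{(q)}(B)\,n^{\max\{1/p-1/2,\,1/2-1/q\}}.
\]
\end{theorem*}

Our main theorem says that online the two exponents must be added.

\begin{theorem}\label{thm:lattice}
Let $1<p\le2\le q<\infty$.
\begin{enumerate}
\item[(i)] For every $p$-convex and $q$-concave Banach lattice $B$ and every $n$, Learner can guarantee~\eqref{eq:dist} with $s=1$ and
\begin{equation}\label{eq:main}
D=\sqrt{\max\{p',q\}}\;M^{(p)}(B)M_{(q)}(B)\,n^{1/p-1/q}.
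\end{equation}
\item[(ii)] There is a Banach lattice $B$ with $M^{(p)}(B)=M_{(q)}(B)=1$ such that $D_n(B)\ge\frac14n^{1/p-1/q}$ for all $n$.
\end{enumerate}
\end{theorem}

Thus knowing the signals in advance improves the exponent if $p<2<q$, and does not improve it if $p=2$ or $q=2$. The Lebesgue spaces fall under the second case. For them we can also determine the dependence on $p$.

\begin{theorem}\label{thm:lp}
For every $1\le p\le\infty$, every infinite-dimensional space $L_p=L_p(\mu)$, and every $n$,
\[
\frac1{32}\le\frac{D_n(L_p)}{\sqrt{\min\{n,p^*\}}\;n^{|1/2-1/p|}}\le\frac32.
\]
\end{theorem}

Since $d_n(L_p)=n^{|1/2-1/p|}$, the price of working online in $L_p$ is $\sqrt{\min\{n,p^*\}}$ up to absolute constants. The cases $p=1$ and $p=\infty$ show that Theorem~\ref{thm:john} is sharp. The next theorem identifies all the spaces in which it is sharp.

\begin{theorem}\label{thm:super}
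Let $B$ be a Banach space.
\begin{enumerate}
\item[(i)] If $B$ is not superreflexive, then $D_n(B)\ge cn$ for all $n$, where $c>0$ is an absolute constant.
\item[(ii)] If $B$ is superreflexive, then there are $C,\delta>0$ such that $D_n(B)\le Cn^{1-\delta}$ for all $n$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:lattice}--\ref{thm:super} are proved in the Appendix.

\section{Applications}\label{sec:appl}

\subsection{Regression without the semi-online assumption}
At each of $T$ steps, let Reality announce $x_t\in B$, let Learner predict $\gamma_t\in\R$, and let Reality announce $y_t\in[-Y,Y]$. Put $L_T=\sum_t(y_t-\gamma_t)^2$ and $L_T(f)=\sum_t(y_t-f(x_t))^2$. On Hilbert space signals with Gram matrix $K$, the kernelized Aggregating Algorithm for Regression (KAAR) with parameter $a>0$ satisfies
\begin{equation}\label{eq:kaar}
L_T\le L_T(h)+a\|h\|_2^2+Y^2\ln\det(I+K/a)
\end{equation}
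for all continuous linear functionals $h$ \citep{GKV}.

\begin{corollary}
Let $B$ and $D$ be as in Theorem~\ref{thm:lattice}(i). Suppose that $\|x_t\|\le X$ and that the signals span at most $n$ dimensions, where $n$ and $T$ are known. Then KAAR with $a=D\sqrt T$, run on the online images $r_t$, satisfies
\[
L_T\le L_T(f)+(Y^2X^2+\|f\|^2)\,D\sqrt T\qquad\text{for all }f\in B^*.
\]
\end{corollary}

\begin{proof}
On the span of the images, $h=f\circ U^{-1}$ has norm at most $\|f\|$ and makes the same predictions as $f$. Also $\ln\det(I+K/a)\le\tr K/a\le TD^2X^2/a$. Substitute these bounds in~\eqref{eq:kaar}.
\end{proof}

For $B=L_p$ and $n=T$ this is the bound of Theorem~1 of \citet{ZCK} multiplied by $\sqrt{p^*}$, now in the fully online protocol. We do not claim a new regret rate: algorithms tailored to the norm attain the order $T^{\max\{1/2,1/p\}}$ \citep[see][]{SST}. What is new is that the reduction works online. It does not look at the outcomes, so the same images can be given to any Euclidean algorithm, such as the second-order Perceptron used by \citet{ZCK}.

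\subsection{Orthogonalizing a stream of signals}
The Gram--Schmidt process replaces each of the independent vectors $x_t$ on arrival by a vector $z_t$, keeping $\operatorname{span}\{z_1,\dots,z_t\}=E_t$. In a Banach space one can ask for such a process whose output is $D$-equivalent to an orthonormal system. A strategy with distortion $D$ gives one: orthonormalize the $r_t$ and pull the result back by $U^{-1}$. Conversely, such a process gives a strategy, which maps $z_t$ to the $t$-th unit vector. Hence $D_n(B)$ is the best conditioning that any process of Gram--Schmidt type can guarantee in $B$, and Theorems~\ref{thm:john}--\ref{thm:super} apply to it.

\section{Discussion}\label{sec:disc}
Online embeddings of finite metric spaces were studied by \citet{IMSZ}, \citet{NR}, and \citet{BFT}. There only the pairwise distances have to be preserved. The lower bound of order $\sqrt n$ in \citet{NR} coincides with John's upper bound, so it does not separate $D_n$ from $d_n$ over general spaces. In work on online Lewis weights \citep{WY} the coordinates of a fixed subspace arrive one by one, and the associated ellipsoid may be revised.

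The closest setting known to us is the online matrix factorization of \citet{NTU}. Their images are also irrevocable. In our terms, they require the left inequality in~\eqref{eq:dist} on the span and bound the image norms only on the signals themselves. Their guarantee for $\ell_\infty^N$ depends on $N$. We require both inequalities on the whole span, with no dependence on the ambient dimension. We have not found $D_n(B)$ in the literature.

Several ingredients of the proofs are borrowed. The separation step in Lemma~\ref{lem:dual} is the classical criterion for factoring through a Hilbert space \citep{Kwapien}; what we add is the form of the operator when the signals come from a tree. Lemma~\ref{lem:weight} contains a weighted version of the level-set argument of \citet{Garsia}. The passage from weights to lattices follows the Maurey--Krivine factorization and the interpolation method of \citet{Pisier79}.

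The lattice in Theorem~\ref{thm:lattice}(ii) is a variant of the example of \citet{Bourgain}. The martingale estimates behind Lemma~\ref{lem:adv} are essentially those of \citet{Geiss}, who bounded from below the random unconditional constants of such spaces. Theorem~\ref{thm:super}(i) uses the dyadic shift of \citet{Petermichl}. It reflects the known logarithmic growth of the Hilbert transform on summation operators \citep[see][]{LvN}. The lists of corrections in Theorem~\ref{thm:super}(ii) adapt the construction of experts by \citet{BPS}.

Three questions remain open. First, the strategy in Theorem~\ref{thm:lattice} is obtained by separation and compactness, and we do not know an efficient one. Second, unlike Algorithm~\ref{alg}, it needs $n$ in advance. Third, we do not know whether $D_n(B)=O(n^{1/p-1/q})$ for every space of martingale type $p$ and martingale cotype $q$. The Schatten classes are a natural test case.

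\begin{thebibliography}{99}

\bibitem[Ben-David et~al.(2009)]{BPS}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.

\bibitem[Bhore et~al.(2023)]{BFT}
S.~Bhore, A.~Filtser, and C.~D. T\'oth. Online duet between metric embeddings and minimum-weight perfect matchings. arXiv:2310.14078, 2023.

\bibitem[Bourgain(1983)]{Bourgain}
J.~Bourgain. Some remarks on Banach spaces in which martingale difference sequences are unconditional. \emph{Ark. Mat.}, 21:163--168, 1983.

\bibitem[Gammerman et~al.(2004)]{GKV}
A.~Gammerman, Y.~Kalnishkan, and V.~Vovk. On-line prediction with kernels and the complexity approximation principle. In \emph{UAI}, pages 170--176, 2004.

\bibitem[Garsia(1973)]{Garsia}
A.~M. Garsia. \emph{Martingale Inequalities}. Benjamin, 1973.

\bibitem[Geiss(1992)]{Geiss}
S.~Geiss. Lower estimates of random unconditional constants of Walsh--Paley martingales with values in Banach spaces. arXiv:math/9202203, 1992.

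\bibitem[Indyk et~al.(2010)]{IMSZ}
P.~Indyk, A.~Magen, A.~Sidiropoulos, and A.~Zouzias. Online embeddings. In \emph{APPROX--RANDOM}, 2010.

\bibitem[James(1972)]{James}
R.~C. James. Some self-dual properties of normed linear spaces. \emph{Ann. of Math. Studies}, 69:159--175, 1972.

\bibitem[John(1948)]{John}
F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Courant Anniversary Volume}, pages 187--204. Interscience, 1948.

\bibitem[Kwapie\'n(1972)]{Kwapien}
S.~Kwapie\'n. Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. \emph{Studia Math.}, 44:583--595, 1972.

\bibitem[Lewis(1978)]{Lewis}
D.~R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.}, 63:207--212, 1978.

\bibitem[Lindenstrauss and Tzafriri(1979)]{LT}
J.~Lindenstrauss and L.~Tzafriri. \emph{Classical Banach Spaces II}. Springer, 1979.

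\bibitem[Lorist and van Neerven(2026)]{LvN}
E.~Lorist and J.~van Neerven. The bounds $\hbar_{p,X}\lesssim(\beta_{p,X})^2$ and $\beta_{p,X}\lesssim(\hbar_{p,X})^2$ are sharp. arXiv:2609.10444, 2026.

\bibitem[Milman and Wolfson(1978)]{MW}
V.~D. Milman and H.~Wolfson. Minkowski spaces with extremal distance from the Euclidean space. \emph{Israel J. Math.}, 29:113--131, 1978.

\bibitem[Newman and Rabinovich(2023)]{NR}
I.~Newman and Y.~Rabinovich. Online embedding of metrics. arXiv:2303.15945, 2023.

\bibitem[Nikolov et~al.(2026)]{NTU}
A.~Nikolov, H.~Tang, and J.~Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358, 2026.

\bibitem[Petermichl(2000)]{Petermichl}
S.~Petermichl. Dyadic shifts and a logarithmic estimate for Hankel operators with matrix symbol. \emph{C. R. Acad. Sci. Paris S\'er. I}, 330:455--460, 2000.

\bibitem[Pisier(1975)]{Pisier75}
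G.~Pisier. Martingales with values in uniformly convex spaces. \emph{Israel J. Math.}, 20:326--350, 1975.

\bibitem[Pisier(1979)]{Pisier79}
G.~Pisier. Some applications of the complex interpolation method to Banach lattices. \emph{J. Analyse Math.}, 35:264--281, 1979.

\bibitem[Srebro et~al.(2011)]{SST}
N.~Srebro, K.~Sridharan, and A.~Tewari. On the universality of online mirror descent. In \emph{NIPS}, 2011.

\bibitem[Woodruff and Yasuda(2022)]{WY}
D.~P. Woodruff and T.~Yasuda. Online Lewis weight sampling. arXiv:2207.08268, 2022.

\bibitem[Zhdanov et~al.(2010)]{ZCK}
F.~Zhdanov, A.~Chernov, and Y.~Kalnishkan. Aggregating Algorithm competing with Banach lattices. arXiv:1002.0709, 2010.

\end{thebibliography}

\section*{Appendix}

\subsection*{Reduction to tree operators}
Let $\Omega$ be a finite set. A \emph{tree of depth $n$} on $\Omega$ is a finite partially ordered set $\T$ together with nonempty sets $\Omega_\nu\subseteq\Omega$, $\nu\in\T$, such that:
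\begin{itemize}
\item each set $\{\kappa:\kappa\preceq\nu\}$ is a chain with at most $n$ elements; its size is the \emph{depth} of $\nu$;
\item $\Omega_\nu\subseteq\Omega_\kappa$ if $\kappa\preceq\nu$, and $\Omega_\nu\cap\Omega_\kappa=\emptyset$ if $\kappa$ and $\nu$ are incomparable.
\end{itemize}
Several roots are allowed, and distinct nodes may carry the same set. We write $\nu\ni\omega$ for $\omega\in\Omega_\nu$. The nodes containing a given point form a chain.

A \emph{tree system} is a family of real functions $\xi_\nu$ on $\Omega$ such that $\xi_\nu$ vanishes outside $\Omega_\nu$ and $\|\sum c_\nu\xi_\nu\|_2\le\|c\|_2$ for all $c$. Equivalently to the last condition, Bessel's inequality $\sum_\nu|\langle v,\xi_\nu\rangle|^2\le\|v\|_2^2$ holds for all $v$. Here $\langle v,\xi\rangle=\sum_\omega v(\omega)\xi(\omega)$. A \emph{tree operator} is an operator
\[
Sv=\sum_{\nu\in\T}\langle v,\xi_\nu\rangle\,\eta_\nu,
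\]
where $(\xi_\nu)$ and $(\eta_\nu)$ are tree systems on the same tree. The same formula acts on $B$-valued functions. We denote the norm of $S$ on $\ell_2(\Omega;B)$ by $\|S\|_B$.

A tree operator is a contraction on $\ell_2(\Omega)$, and its transpose is again a tree operator. Nodes of equal depth carry disjoint sets, so the sum of $|\eta_\nu|\otimes|\xi_\nu|$ over one depth has norm at most $1$. Hence the matrix $|S|$ of absolute values satisfies
\begin{equation}\label{eq:regular}
\big\||S|\big\|_{\ell_2\to\ell_2}\le n.
\end{equation}

\begin{lemma}\label{lem:dual}
If $\|S\|_B\le D$ for all tree operators of depth $n$, then Learner can guarantee~\eqref{eq:dist} with $s=1$.
\end{lemma}

\begin{proof}
Order the sequences $\nu=(x_1,\dots,x_t)$ in $B$, $1\le t\le n$, by the prefix relation. Let $V$ be the vector space with a basis $(e_\nu)$ indexed by them. Define a linear map $J:V\to B$ by letting $Je_\nu$ be the last term of $\nu$. Put $V_\nu=\operatorname{span}\{e_\kappa:\kappa\preceq\nu\}$. It suffices to find a positive semidefinite form $Q$ on $V$ with
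\begin{equation}\label{eq:form}
\|Jz\|^2\le Q(z,z)\le D^2\|Jz\|^2\qquad\text{for all $\nu$ and all }z\in V_\nu.
\end{equation}
Indeed, Learner then chooses $r_t$ so that $r_1,\dots,r_t$ have the same Gram matrix as $e_{(x_1)},\dots,e_{(x_1,\dots,x_t)}$ have under $Q$.

The positive semidefinite forms with $Q(e_\nu,e_\nu)\le D^2\|Je_\nu\|^2$ for all $\nu$ make up a compact set under pointwise convergence. So it is enough to satisfy~\eqref{eq:form} for an arbitrary finite set $\Omega$ of pairs $\omega=(\nu_\omega,z_\omega)$ with $z_\omega\in V_{\nu_\omega}$. Let $\T$ be the set of nonempty prefixes of the sequences $\nu_\omega$. Add to $\Omega$ all pairs $(\nu,e_\nu)$ with $\nu\in\T$. We look for $Q$ on $\R^\T$ and extend it by zero. The sets $\Omega_\nu=\{\omega:\nu\preceq\nu_\omega\}$ make $\T$ a tree of depth $n$ on $\Omega$.

The vectors $(Q(z_\omega,z_\omega))_{\omega\in\Omega}$ form a convex cone. The cone is closed, because its coordinates include the diagonal entries of $Q$. Suppose that it misses the compact box given by~\eqref{eq:form}. Strict separation gives real numbers $\lambda_\omega=\lambda_\omega^+-\lambda_\omega^-$ with
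\[
\sum_\omega\lambda_\omega z_\omega z_\omega^\top\ge0,\qquad
D^2\sum_\omega\lambda_\omega^+\|Jz_\omega\|^2<\sum_\omega\lambda_\omega^-\|Jz_\omega\|^2.
\]
Put $v(\omega)=(\lambda^+_\omega+\varepsilon)^{1/2}z_\omega$ and $u(\omega)=(\lambda^-_\omega)^{1/2}z_\omega$. For small $\varepsilon>0$,
\begin{equation}\label{eq:violate}
D^2\sum_\omega\|Jv(\omega)\|^2<\sum_\omega\|Ju(\omega)\|^2.
\end{equation}
Let $v_\nu,u_\nu\in\ell_2(\Omega)$ be the $e_\nu$-coordinates of $v$ and $u$. They vanish outside $\Omega_\nu$. The $v_\nu$ are linearly independent because of the added pairs. The matrix inequality gives $\|\sum c_\nu u_\nu\|_2\le\|\sum c_\nu v_\nu\|_2$ for all $c$. Hence there is a contraction $S$ with $Sv_\nu=u_\nu$ which vanishes on the orthogonal complement of the span of the $v_\nu$.

We now orthogonalize from the leaves towards the roots. Let $\xi_\nu$ be the normalized component of $v_\nu$ orthogonal to $\operatorname{span}\{v_\kappa:\kappa\succ\nu\}$. It is a combination of the $v_\kappa$ with $\kappa\succeq\nu$. Therefore both $\xi_\nu$ and $\eta_\nu=S\xi_\nu$ vanish outside $\Omega_\nu$. The $\xi_\nu$ are orthonormal: by construction for comparable nodes, and by disjointness of supports for incomparable ones. By counting dimensions they form a basis of the span of the $v_\nu$. Since $S$ is a contraction, $(\eta_\nu)$ is a tree system. Thus $S$ is a tree operator. It maps $Jv$ to $Ju$, so~\eqref{eq:violate} contradicts $\|S\|_B\le D$.
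\end{proof}

For a tree operator $S$ and a function $w\ge0$ on $\Omega$, put
\[
w(\nu)=\sum_{\omega\in\Omega_\nu}w(\omega),\qquad
(Ww)(\omega)=\sum_{\nu\in\T}\eta_\nu(\omega)^2\,w(\nu).
\]
Since $\|\eta_\nu\|_2\le1$, the positive linear operator $W$ satisfies
\begin{equation}\label{eq:mass}
\sum_\omega(Ww)(\omega)\le\sum_\nu w(\nu)\le n\sum_\omega w(\omega).
\end{equation}

\begin{lemma}\label{lem:weight}
Let $2<q<\infty$. For every strictly positive $w$ and every complex function $v$ on $\Omega$,
\[
\sum_\omega\frac{|Sv|^q}{(Ww)^{q/2-1}}\le q^{q/2}\sum_\omega\frac{|v|^q}{w^{q/2-1}}.
\]
The points where $Ww=0$, at which $Sv=0$, are omitted on the left.
\end{lemma}

\begin{proof}
Put $a_\nu=\langle v,\xi_\nu\rangle$ and
\[
g_\nu=\sum_{\kappa\preceq\nu}\frac{|a_\kappa|^2}{w(\kappa)},\qquad
g(\omega)=\sum_{\nu\ni\omega}\frac{|a_\nu|^2}{w(\nu)}.
\]
For $\lambda>0$ let $\T_\lambda=\{\nu:g_\nu>\lambda\}$. If $\nu\in\T_\lambda$, then $\Omega_\nu\subseteq\{g>\lambda\}$. Bessel's inequality for $v1_{\{g>\lambda\}}$ gives
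\[
\sum_{\nu\in\T_\lambda}|a_\nu|^2\le H(\lambda):=\sum_{\omega:\,g(\omega)>\lambda}|v(\omega)|^2.
\]
The nodes $\nu\ni\omega$ outside $\T_\lambda$ form an initial segment of the chain of $\omega$, and they contribute at most $\lambda$ to $g(\omega)$. This has two consequences. First,
\begin{equation}\label{eq:level1}
\sum_\omega w\,(g-\lambda)_+\le\sum_{\nu\in\T_\lambda}|a_\nu|^2\le H(\lambda).
\end{equation}
Second, $|\sum_{\nu\notin\T_\lambda}a_\nu\eta_\nu|\le\sqrt{\lambda Ww}$ pointwise by the Cauchy--Schwarz inequality, and so
\begin{equation}\label{eq:level2}
\sum_\omega\big(|Sv|-\sqrt{\lambda Ww}\big)_+^2\le\Big\|\sum_{\nu\in\T_\lambda}a_\nu\eta_\nu\Big\|_2^2\le H(\lambda).
\end{equation}

Let $\beta=q/2$. Integrate~\eqref{eq:level1} and~\eqref{eq:level2} over $(0,\infty)$ against $(\beta-1)\lambda^{\beta-2}d\lambda$. For the second integral use $(q-2)\int_0^1(1-\tau)^2\tau^{q-3}d\tau=2/(q(q-1))$. With $I=\sum_\omega|v|^2g^{\beta-1}$ we obtain
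\[
\sum_\omega wg^\beta\le\beta I,\qquad
\sum_\omega|Sv|^q(Ww)^{1-\beta}\le\beta(q-1)I.
\]
Put $R=\sum_\omega|v|^qw^{1-\beta}$. H\"older's inequality and the first bound give
\[
I\le R^{1/\beta}\Big(\sum_\omega wg^\beta\Big)^{1-1/\beta}\le R^{1/\beta}(\beta I)^{1-1/\beta}.
\]
Thus $I\le\beta^{\beta-1}R$. The second bound now proves the lemma with the constant $(q-1)(q/2)^{q/2}$. This is at most $q^{q/2}$, because $q-1\le2^{q/2}$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lattice}(i)}
By Lemma~\ref{lem:dual} we have to bound $\|S\|_B$ by~\eqref{eq:main} for a tree operator $S$ of depth $n$. Put $M=M^{(p)}(B)M_{(q)}(B)$. We may assume $p<q$. The case $p=q=2$ follows by letting $q\downarrow2$, since $M_{(q)}$ is nonincreasing in $q$ \citep[Proposition 1.d.5]{LT}. Define $\rho$ by $1/\rho=1/p-1/q$, so that $1/q+1/p'+1/\rho=1$.

A $q$-concave lattice is order continuous, and hence order complete. By Freudenthal's theorem, finitely many of its vectors can be approximated in norm by vectors from the span of finitely many disjoint positive vectors. Such a span is a sublattice. We may therefore assume that $B=\R^K$ with a lattice norm.

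\medskip\noindent\textbf{Step 1: Factorization of unit vectors.}
Let $x\in B$ and $x^*\in B^*$ be unit vectors without zero coordinates. By $q$-concavity, the multiplication $h\mapsto hx$ from $\ell_\infty^K$ to $B$ has $q$-summing norm at most $M_{(q)}(B)$. The dual lattice is $p'$-concave with constant $M^{(p)}(B)$ \citep[Proposition 1.d.4]{LT}, so the same reasoning applies to $x^*$. Pietsch's domination theorem gives probability vectors $\pi$ and $\tilde\pi$, depending only on $x$ and only on $x^*$ respectively, such that for all $h$
\[
\|hx\|\le M_{(q)}(B)\|h\|_{L_q(\pi)},\qquad
\|hx^*\|\le M^{(p)}(B)\|h\|_{L_{p'}(\tilde\pi)}.
\]
Their coordinates are necessarily positive. Define $\phi$ and $\psi$ by
\[
|x|=\pi^{1/q}\phi^{1/\rho},\qquad |x^*|=M\tilde\pi^{1/p'}\psi^{1/\rho}.
\]
Take $h=(\phi\psi/\pi)^{1/q}$ and $\tilde h=(\phi\psi/\tilde\pi)^{1/p'}$. Then
\[
M\sum_k\phi_k\psi_k=\sum_k|h_kx_k|\,|\tilde h_kx^*_k|\le\|hx\|\,\|\tilde hx^*\|\le M\Big(\sum_k\phi_k\psi_k\Big)^{1-1/\rho}.
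\]
Hence $\sum_k\phi_k\psi_k\le1$ for every such pair $x,x^*$.

\medskip\noindent\textbf{Step 2: An analytic family.}
Let $v:\Omega\to B$ and $f:\Omega\to B^*$ be such that $\mu(\omega)=\|v(\omega)\|^2$ and $\tilde\mu(\omega)=\|f(\omega)\|^2$ each sum to $1$. Write $v_k,f_k$ for the coordinate functions on $\Omega$. We must bound $|\sum_k\langle Sv_k,f_k\rangle|$, and by continuity we may assume that no coordinate vanishes.

Apply Step~1 to the normalized values of $v$ and $f$. We get positive functions $\pi_k,\phi_k,\tilde\pi_k,\psi_k$ on $\Omega$ with $\sum_k\pi_k=\sum_k\tilde\pi_k=1$ and
\begin{equation}\label{eq:cross}
\sum_k\phi_k(\omega)\psi_k(\omega')\le1\qquad\text{for all }\omega,\omega'\in\Omega.
\end{equation}
For $\zeta=(\zeta_1,\zeta_2)\in\mathbb C^2$ put
\begin{gather*}
v_k^\zeta=\sign(v_k)\,\mu^{1/2}\pi_k^{\zeta_1}\phi_k^{1-\zeta_1-\zeta_2},\qquad
f_k^\zeta=\sign(f_k)\,\tilde\mu^{1/2}\tilde\pi_k^{\zeta_2}\psi_k^{1-\zeta_1-\zeta_2},\\
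\Phi(\zeta)=\sum_k\langle Sv_k^\zeta,f_k^\zeta\rangle.
\end{gather*}
The quantity to be bounded is $M|\Phi(1/q,1/p')|$.

\medskip\noindent\textbf{Step 3: Two boundary estimates.}
If $\operatorname{Re}\zeta=(0,0)$, then \eqref{eq:cross} and~\eqref{eq:regular} give
\begin{equation}\label{eq:bd0}
|\Phi(\zeta)|\le\langle|S|\mu^{1/2},\tilde\mu^{1/2}\rangle\le n.
\end{equation}
If $\operatorname{Re}\zeta=(1/q_0,1/2)$ with $2\le q_0<\infty$, we claim that
\begin{equation}\label{eq:bd1}
|\Phi(\zeta)|\le\sqrt{q_0}\,n^{\alpha},\qquad\alpha=1/2-1/q_0.
\end{equation}
For $q_0=2$ this holds because $S$ is a contraction and $\sum_k\|v_k^\zeta\|_2^2=\sum_k\|f_k^\zeta\|_2^2=1$. For $q_0>2$ take the weights $w_k=\mu\phi_k$. Then $|v_k^\zeta|^{q_0}w_k^{1-q_0/2}=\mu\pi_k$, which sums to $1$ over $k$ and $\omega$. Write
\[
|Sv_k^\zeta|\,|f_k^\zeta|=\frac{|Sv_k^\zeta|}{(Ww_k)^\alpha}\cdot(\tilde\mu\tilde\pi_k)^{1/2}\cdot(\psi_kWw_k)^\alpha.
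\]
Sum over $k$ and $\omega$, and apply H\"older's inequality with exponents $q_0$, $2$, and $1/\alpha$. The first factor contributes at most $\sqrt{q_0}$ by Lemma~\ref{lem:weight}. The second contributes $1$. The third contributes at most $n^\alpha$, since by~\eqref{eq:cross}
\[
\sum_k\langle\psi_k,Ww_k\rangle
=\sum_\nu\sum_{\omega'}\eta_\nu(\omega')^2\sum_{\omega\in\Omega_\nu}\mu(\omega)\sum_k\phi_k(\omega)\psi_k(\omega')
\le\sum_\nu\mu(\nu)\le n.
\]
This proves~\eqref{eq:bd1}.

\medskip\noindent\textbf{Step 4: Interpolation.}
Suppose that $p'\le q$. Put $\theta=2/p'\in(0,1]$ and $q_0=\theta q\in[2,q]$. The entire function $z\mapsto\Phi(z/q_0,z/2)$ is bounded on the strip $0\le\operatorname{Re}z\le1$. The three lines theorem, with \eqref{eq:bd0} and~\eqref{eq:bd1}, gives at $z=\theta$
\[
|\Phi(1/q,1/p')|\le n^{1-\theta}\big(\sqrt{q_0}\,n^{1/2-1/q_0}\big)^\theta\le\sqrt q\,n^{1/p-1/q}.
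\]
If $p'>q$, replace $S$ by its transpose and exchange the roles of $v$ and $f$. This gives the bound $\sqrt{p'}\,n^{1/p-1/q}$. \qed

\subsection*{Proof of Theorem~\ref{thm:lattice}(ii)}
Let $(y_\omega)$, $\omega\in\{-1,1\}^m$, be vectors in the unit ball of $B$, with average $\bar y$. Let $\bar y(\omega_1,\dots,\omega_t)$ be their average over the strings with the given prefix, and put
\begin{equation}\label{eq:haar}
h_t=\tfrac12\big(\bar y(\omega_1,\dots,\omega_{t-1},1)-\bar y(\omega_1,\dots,\omega_{t-1},-1)\big).
\end{equation}
The vector $h_t$ depends only on $\omega_1,\dots,\omega_{t-1}$, and $\sum_t\omega_th_t=y_\omega-\bar y$ has norm at most $2$.

Call $(y_\omega)$ an \emph{$(m,F)$-configuration} if for all $\omega,\sigma\in\{-1,1\}^m$ there is a functional $f_{\omega,\sigma}$ of norm at most $F$ such that $f_{\omega,\sigma}(y_\omega)=0$ and
\[
f_{\omega,\sigma}(y_{\omega'})=\sigma_t\quad\text{whenever $\omega'$ first differs from $\omega$ in position $t$.}
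\]

\begin{lemma}\label{lem:adv}
Given an $(m,F)$-configuration, Reality can, from any position of the game, announce $m$ signals $h_1,\dots,h_m$ in its span with the following property. For some signs $\omega_t$, and for independent uniform random signs $\sigma_t$, the vectors $v=\sum\omega_th_t$ and $u=\sum\sigma_th_t$ satisfy
\[
\|v\|\le2,\qquad\E\|u\|\ge\frac m{2F},\qquad\E\|Uu\|_2^2\le\|Uv\|_2^2.
\]
In particular, $D_m(B)\ge m/(4F)$.
\end{lemma}

\begin{proof}
Reality announces the vector~\eqref{eq:haar} and sees its image $r_t$. She then chooses $\omega_t$ so that $\langle\omega_tr_t,\sum_{j<t}\omega_jr_j\rangle\ge0$. This ensures that $\|Uv\|_2^2\ge\sum\|r_t\|_2^2=\E\|Uu\|_2^2$.

Fix the resulting string $\omega$. We have $f_{\omega,\sigma}(\omega_th_t)=(b_t-\sigma_t)/2$, where $b_t=f_{\omega,\sigma}(\bar y(\omega_1,\dots,\omega_t))$ depends only on $\sigma_{t+1},\dots,\sigma_m$. Hence $\E f_{\omega,\sigma}(\sum\sigma_t\omega_th_t)=-m/2$. The sum $\sum\sigma_t\omega_th_t$ has the same distribution as $u$, so $\E\|u\|\ge m/(2F)$. Finally, \eqref{eq:dist} and the three inequalities give $sm/(2F)\le2sD$.
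\end{proof}

Let $B_m$ be the space of real functions $x$ on the sign strings $\nu$ of lengths $1,\dots,m$, and set $x(\emptyset)=0$. Put $N_\nu=|x(\nu)|$ for strings of length $m$, and for shorter strings put
\[
N_\nu=\Big(|x(\nu)|^q+\big(N_{(\nu,1)}^p+N_{(\nu,-1)}^p\big)^{q/p}\Big)^{1/q}.
\]
Define $\|x\|=N_\emptyset$. The property $M^{(p)}=M_{(q)}=1$ is preserved by $\ell_b$-sums with $p\le b\le q$. So it holds for each $B_m$ and for the $\ell_2$-sum $B$ of all the $B_m$.

The indicator of the set of nonempty prefixes of $\omega$ has norm $m^{1/q}$. Let $y_\omega$ be this indicator divided by $m^{1/q}$, and let
\[
f_{\omega,\sigma}(x)=m^{1/q}\sum_{t=1}^m\sigma_t\,x(\omega_1,\dots,\omega_{t-1},-\omega_t).
\]
These functionals take the required values. By induction, $\|x\|$ dominates the $\ell_p$-norm of $x$ on any set of strings none of which is a prefix of another. Thus $\|f_{\omega,\sigma}\|\le m^{1/q+1/p'}$, and Lemma~\ref{lem:adv} gives $D_m(B)\ge\frac14m^{1/p-1/q}$. \qed

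\subsection*{Proof of Theorem~\ref{thm:lp}}
Put $\alpha=|1/2-1/p|=1/2-1/p^*$. The lattice $L_p$ is $\min\{p,2\}$-convex and $\max\{p,2\}$-concave with constants $1$. If $p^*\le n$, Theorem~\ref{thm:lattice}(i) gives $D_n(L_p)\le\sqrt{p^*}\,n^\alpha$. If $p^*>n$, Theorem~\ref{thm:john} gives $D_n(L_p)\le n\le n^{1/n}\sqrt n\,n^\alpha\le\frac32\sqrt n\,n^\alpha$.

For the lower bound let $m=\lfloor\min\{n,p^*\}\rfloor$ and $k=\lfloor n/m\rfloor$. There is an $(m,4)$-configuration in $\ell_p^N$ for a suitable $N$:
\begin{itemize}
\item If $p\le2$, let the $y_\omega$ be the unit vector basis of $\ell_p^{2^m}$. The prescribed values define functionals of norm at most $2^{m/p'}\le2$.
\item If $p\ge2$, let the $f_{\omega,\sigma}$ be the coordinate functionals of $\ell_p^{4^m}$ multiplied by $4^{m/p}\le4$. The prescribed values define vectors $y_\omega$ of norm at most $1$.
\end{itemize}
Place $k$ copies of the configuration on disjoint supports in $L_p$. Reality applies Lemma~\ref{lem:adv} to them in turn. This produces vectors $v_1,\dots,v_k$ and independent centred random vectors $u_1,\dots,u_k$, with $\E\|u_i\|\ge m/8$. Suppose that the play satisfies~\eqref{eq:dist}, and rescale $U$ so that $s=1$.

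If $p\le2$, Jensen's inequality gives $\E\|\sum u_i\|\ge k^{1/p}m/8$, and so
\[
\frac{k^{2/p}m^2}{64}\le\E\Big\|\sum_iUu_i\Big\|_2^2\le\sum_i\|Uv_i\|_2^2\le4kD^2.
\]
If $p\ge2$, take independent uniform signs $\varepsilon_i$ to get
\[
\frac{km^2}{64}\le\sum_i\E\|Uu_i\|_2^2\le\sum_i\|Uv_i\|_2^2=\E\Big\|U\sum_i\varepsilon_iv_i\Big\|_2^2\le4k^{2/p}D^2.
\]
In both cases $D\ge mk^\alpha/16$. Since $k\ge n/(2m)$, $\alpha\le1/2$, and $m\ge\frac12\min\{n,p^*\}$, we have $mk^\alpha\ge\sqrt{m/2}\,n^\alpha\ge\frac12\sqrt{\min\{n,p^*\}}\,n^\alpha$. \qed

\subsection*{Proof of Theorem~\ref{thm:super}(i)}
We use the following theorem of \citet{James}. If $B$ is not superreflexive, then for every $N$ there are $y_1,\dots,y_N$ in the unit ball of $B$ and $f_1,\dots,f_N$ in the unit ball of $B^*$ such that $f_j(y_i)=1/2$ for $i\ge j$ and $f_j(y_i)=0$ for $i<j$.

Take $N=2^n$ and index both families by $\{-1,1\}^n$ in lexicographic order. Fix a strategy that guarantees distortion at most $D$; we may assume $D\le n$. Reality draws $\omega$ uniformly at random and announces the vectors $h_1,\dots,h_n$ of~\eqref{eq:haar}. Put
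\[
v=\sum_{t\le n}\omega_th_t,\qquad u=-\sum_{t<n}\omega_t\omega_{t+1}h_t.
\]
The image $r_t$ depends only on $\omega_1,\dots,\omega_{t-1}$. All cross terms therefore vanish in expectation, and
\begin{equation}\label{eq:shift}
\E\|Uu\|_2^2=\sum_{t<n}\E\|r_t\|_2^2\le\E\|Uv\|_2^2.
\end{equation}

Among the strings that share the first $t$ signs with $\omega$, the proportion of those not smaller than $\omega$ is $\frac12+\delta_t$, where
\[
\delta_t=2^{t-n-1}-\sum_{j>t}2^{t-j-1}\omega_j.
\]
Considering the two values of $\omega_t$ gives $f_\omega(h_t)=\frac18+\frac14\omega_t\delta_t$. Hence
\[
\|u\|\ge f_\omega(u)=-\sum_{t<n}\Big(\frac{\omega_t\omega_{t+1}}8+\frac{\omega_{t+1}\delta_t}4\Big).
\]
The right side has mean $(n-1)/16$, and it changes by at most $1$ when one sign is changed. By the bounded differences inequality, $\Pr(\|u\|<n/20)\le e^{-c_0n}$ for all $n\ge n_0$, where $c_0>0$ and $n_0$ are absolute.

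The first signal is nonzero and not random. Rescale the strategy so that $\|r_1\|_2=\|h_1\|$. Then the scale $s=s(\omega)$ in~\eqref{eq:dist} satisfies $1/D\le s\le1$. From~\eqref{eq:shift} and $\|v\|\le2$ we obtain
\[
4D^2\,\E s^2\ge\Big(\frac n{20}\Big)^2\big(\E s^2-e^{-c_0n}\big)\ge\Big(\frac n{20}\Big)^2\big(1-n^2e^{-c_0n}\big)\E s^2.
\]
So $D\ge n/80$ once $n$ exceeds an absolute constant. For smaller $n$ use $D_n(B)\ge1$. \qed

\subsection*{Proof of Theorem~\ref{thm:super}(ii)}
Passing to an equivalent norm changes $D_n(B)$ by a bounded factor. By the renorming theorem of \citet{Pisier75} we may assume that, for some $b\ge2$ and $c>0$,
\begin{equation}\label{eq:uc}
\Big\|\frac{g+h}2\Big\|^b+c\|g-h\|^b\le\frac{\|g\|^b+\|h\|^b}2\qquad\text{for all }g,h\in B^*.
\end{equation}
We show that $\|S\|_B\le Cn(\ln n/n)^{1/(b+2)}$ for every tree operator of depth $n\ge2$. By Lemma~\ref{lem:dual} this suffices.

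\medskip\noindent\textbf{Step 1: A change of density.}
Let $v:\Omega\to B$ have no zero values, and let $\mu(\omega)=\|v(\omega)\|^2$ sum to $1$. Put $w=\sum_{j\ge0}(W/2n)^j\mu$. By~\eqref{eq:mass} the series converges, and
\[
\sum_\omega w(\omega)\le2,\qquad w\ge\mu,\qquad Ww\le2nw.
\]
Give $\Omega$ the probability proportional to $w$. Let $\nu_t(\omega)$ be the node of depth $t$ containing $\omega$, or a dummy symbol if there is none. Let $\mathcal F_t$ be generated by $\nu_1,\dots,\nu_t$. Put $a_\nu=\sum_\omega\xi_\nu(\omega)v(\omega)$ and $z_t=a_{\nu_t}/\sqrt{w(\nu_t)}$, with $z_t=0$ for the dummy symbol. Then $z_t$ is $\mathcal F_t$-measurable. The Cauchy--Schwarz inequality gives $\|z_t\|\le1$ and
\[
\|Sv(\omega)\|^2\le(Ww)(\omega)\,\Gamma(\omega),\qquad\Gamma=\sup_{\|f\|\le1}\sum_{t=1}^nf(z_t)^2.
\]
Therefore $\sum_\omega\|Sv(\omega)\|^2\le4n\,\E\Gamma$.

\medskip\noindent\textbf{Step 2: One functional.}
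Let $g$ be $\mathcal F_t$-measurable with values in the unit ball of $B^*$. On a set $\Omega_\nu$ of depth $t$, Bessel's inequality gives
\[
\E\Big[\sum_{j\ge t}g(z_j)^2\,\Big|\,\mathcal F_t\Big]=\frac1{w(\nu)}\sum_{\kappa\succeq\nu}g(a_\kappa)^2\le\frac{\mu(\nu)}{w(\nu)}\le1.
\]
Outside these sets the sum vanishes. The same bound holds for this $g$ at all later times. Expand the $k$-th power of the sum, order the indices, and remove them one at a time starting from the largest. This shows that the $k$-th conditional moment is at most $k!$. Hence
\begin{equation}\label{eq:expmom}
\E\Big[\exp\Big(\frac12\sum_{j\ge t}g(z_j)^2\Big)\,\Big|\,\mathcal F_t\Big]\le2.
\end{equation}

\medskip\noindent\textbf{Step 3: Lists of corrections.}
Fix $\varepsilon\in(0,1)$ and put $m=\lfloor(2c\varepsilon^b)^{-1}\rfloor$. A \emph{list} $\ell$ consists of times $1\le t_1<\dots<t_j\le n$ and signs $\sigma_1,\dots,\sigma_j$. Set $t_0=0$ and $t_{j+1}=n$. Let $K_0$ be the unit ball of $B^*$, let $g_0=0$, and define
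\[
K_i=\{f\in K_{i-1}:\sigma_i(f-g_{i-1})(z_{t_i})\ge\varepsilon\}.
\]
Here $g_i$ is the unique point of least norm in $K_i$, or $0$ if $K_i$ is empty. It is $\mathcal F_{t_i}$-measurable. Put
\[
Z_\ell=\sum_{i=0}^j\ \sum_{t_i<t\le t_{i+1}}g_i(z_t)^2.
\]
Applying~\eqref{eq:expmom} to the intervals from last to first gives $\E e^{Z_\ell/2}\le2^{j+1}$. There are at most $(2n+1)^m$ lists with $j\le m$. By Jensen's inequality, the maximum $Z$ of $Z_\ell$ over these lists satisfies
\[
\E Z\le2\ln\big(2^{m+1}(2n+1)^m\big).
\]

\medskip\noindent\textbf{Step 4: Every functional follows a short list.}
Fix $\omega$ and $f$ with $\|f\|\le1$. Build a list greedily: $t_i$ is the first $t>t_{i-1}$ with $|(f-g_{i-1})(z_t)|\ge\varepsilon$, and $\sigma_i$ is the sign of this value. Then $f\in K_i$, so $K_i$ is nonempty, and $\|g_i-g_{i-1}\|\ge\varepsilon$. The midpoint of $g_{i-1}$ and $g_i$ lies in $K_{i-1}$, so its norm is at least $\|g_{i-1}\|$. By~\eqref{eq:uc},
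\[
\|g_i\|^b\ge\|g_{i-1}\|^b+2c\varepsilon^b.
\]
Hence the list has at most $m$ entries. At the times outside the list, $f(z_t)$ is within $\varepsilon$ of the value of the current $g_i$. At the times in the list, $|f(z_t)|\le1$. Thus $\Gamma\le m+2\varepsilon^2n+2Z$, and
\[
\E\Gamma\le C_1\big(\varepsilon^2n+\varepsilon^{-b}\ln n\big),
\]
where $C_1$ depends only on $c$. For $\varepsilon=(\ln n/n)^{1/(b+2)}$ the two terms are equal, and Step~1 gives $\|S\|_B\le\sqrt{8C_1}\,\varepsilon n$. \qed

\end{document}
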